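\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{booktabs}
\usepackage{float}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\SCV}{\operatorname{SCV}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\Acal}{\mathcal A}
\newcommand{\vH}{v^{\mathrm H}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

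\title{\textbf{Harmonic Matrix-Exponential Distributions:\\ The Optimal Concentration up to a Vanishing Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A harmonic matrix-exponential distribution of degree $L$ has as its density an exponentially damped nonnegative trigonometric polynomial, and its order is at most $N=2L+1$. Battagliola and Peralta expressed the least squared coefficient of variation $\vH_L$ of this family through a two-parameter minimization of a generalized eigenvalue, and proved that $\limsup N^2\vH_L\leq1$. We solve their minimization problem at large order. We give an explicit formula for $(\vH_L)^{-1/2}$, beginning with $N-\pi^{-1}\sqrt{14N\log N}$, whose additive error is $O(N^{-1/2}\log^cN)$ for an absolute constant $c$. We also locate the optimal parameters and give an explicit choice that is optimal up to a relative error $O(N^{-3/2}\log^cN)$. At large order the two-parameter objective oscillates and has at least $\sqrt{N\log N}/20$ local minima. Finally, $\vH_L\geq N^{-2}$ for every $L\geq7$, which rules out four previously reported numerical values. The proofs use an exact equation for the phase of an orthogonal polynomial on the unit circle.
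\end{abstract}

\paragraph{Keywords.}
Concentrated matrix-exponential distributions; squared coefficient of variation; orthogonal polynomials on the unit circle; Szeg\H{o} quadrature; Toeplitz pencils.

\paragraph{Mathematics Subject Classification (2020).}
Primary 60E05. Secondary 42C05, 15B05.

\section{Introduction}\label{sec:introduction}

Many quantities that are hard to compute at a fixed time become tractable at an independent random time with a rational Laplace transform. The accuracy of this substitution depends on the squared coefficient of variation (SCV) of the random time, that is, its variance divided by its squared mean. Aldous and Shepp \cite{AS} showed that a phase-type distribution with $N$ phases has SCV at least $1/N$, the value of the Erlang law. Matrix-exponential (ME) distributions have densities of the same form $\bm\alpha\e^{\bm At}(-\bm A)\bm1$, but their parameters need not describe a Markov process \cite{BN}, and they can be far more concentrated.

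The standard concentrated ME distributions go back to Horv\'ath, S\'af\'ar, Telek and Z\'amb\'o \cite{HSTZ} and are used, for instance, in numerical Laplace inversion \cite{HHAT}. After a change of time scale, their densities are proportional to
\begin{equation}\label{eq:family}
  \e^{-\beta z}T(z),\qquad z\geq0,
\end{equation}
where $\beta>0$ and $T$ is a product of $L$ squared cosines of period $2\pi$. Their order is at most $N=2L+1$. The parameters have been optimized numerically, with heuristic parametrizations at high orders \cite{HHT,AT}. An explicit family with SCV of order $N^{-2}\log^3N$ was given in \cite{BPfree}.

The work closest to ours is that of Battagliola and Peralta \cite{BP}. They allow $T$ to be any nonnegative trigonometric polynomial of degree at most $L$, and show that this does not change the infimum $\vH_L$ of the SCV. They reduce the computation of $\vH_L$ to the minimization of a generalized eigenvalue $\lambda_L(\beta,\theta)$ over the damping $\beta$ and a target time $\theta$. By a separate construction they prove
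\begin{equation}\label{eq:known}
  \limsup_{L\to\infty}N^2\vH_L\leq1.
\end{equation}
They treat the minimization over $(\beta,\theta)$ numerically and leave the sharpness of \eqref{eq:known} open.

Our main contribution is an asymptotic solution of this two-parameter problem. Define $\Lambda=\Lambda_N>0$ and the constant $\kappa$ by
\begin{equation}\label{eq:Lambda}
  \Lambda+\frac12\log\Lambda=\log\frac{\pi^3N^{7/2}}2,
  \qquad
  \kappa=\sum_{k\geq2}\frac1k\log\frac{k+1}{k-1}=1.3531\ldots,
\end{equation}
and put
\begin{equation}\label{eq:AN}
  \Acal_N=N-\frac{2\Lambda-1}{\pi}\sqrt{\frac N\Lambda}
  +\frac1{\pi^2}\left(\frac\Lambda2+\log\frac{4\pi^2N}{\Lambda}+6+2\kappa-\frac9{2\Lambda}\right)+1+\frac1\pi .
\end{equation}
Theorem~\ref{thm:main} states that, for an absolute constant $c$,
\begin{equation}\label{eq:intro-main}
  (\vH_L)^{-1/2}=\Acal_N+O(N^{-1/2}\log^cN),\qquad L\to\infty.
\end{equation}
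Thus the best ratio of mean to standard deviation in the harmonic family, which grows like $N$, is determined up to an additive error that tends to zero. The first two terms of \eqref{eq:AN} already give
\[
  N^2\vH_L=1+\left(\frac{2\sqrt{14}}\pi+o(1)\right)\sqrt{\frac{\log N}N},
\]
so \eqref{eq:known} is sharp. The theorem also locates all optimal pairs $(\beta,\theta)$ and gives an explicit pair that attains \eqref{eq:intro-main}. It follows from a uniform formula for $\lambda_L(\beta,\theta)$ in a region containing these pairs (Theorem~\ref{thm:profile}). That formula has a rapidly oscillating term, which accounts for the summand $1/\pi$ in \eqref{eq:AN} and creates at least $\sqrt{N\log N}/20$ local minima for large $L$.

We also obtain two results at finite order. Theorem~\ref{thm:phase} replaces the generalized eigenvalue problem by an exact scalar equation, provided the target is not too close to an end of the period. Theorem~\ref{thm:finite} gives $\vH_L\geq(N+2)^{-2}$ for all $L\geq1$ and $\vH_L\geq N^{-2}$ for $L\geq7$. Four of the six values tabulated in \cite{BP} lie below this bound.

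Several ingredients come from earlier work. For ME distributions with real poles, Battagliola and Peralta \cite{BPreal} use Gauss--Laguerre quadrature to identify the least SCV with a gap between adjacent nodes, and estimate the gap from a differential equation. We follow the same plan with Szeg\H{o} quadrature \cite{JNT}. To reach a positive weight we factor two zeros out of a Toeplitz symbol, as Deift, Its and Krasovsky do in \cite{DIKbulk}. Our differential equation comes from the ladder-operator argument of Ismail and Witte \cite{IW}, and the polynomials of the exponential weight, which serve as a reference, were studied by Sri Ranga \cite{SR}. Asymptotics for a fixed weight with a jump are known \cite{DIK}. Here, however, the weight depends on $N$, it jumps by a power of $N$, and the point of interest approaches the jump. We therefore prove the required estimates directly.

Section~\ref{sec:clocks} recalls the two-parameter problem and restricts it to one period. Section~\ref{sec:phase} contains the finite-order results, and Section~\ref{sec:large} proves \eqref{eq:intro-main}. Section~\ref{sec:numerics} compares the results with reported computations, and Section~\ref{sec:discussion} comments on their interpretation and scope.

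\section{Harmonic clocks on one period}\label{sec:clocks}

This section fixes notation and recalls the two reductions from \cite{BP} on which we build. Throughout,
\[
  L\geq1,\qquad N=2L+1,\qquad n=L+2,\qquad \av h=\frac1{2\pi}\int_0^{2\pi}h(t)\dd t .
\]

\subsection{The two-parameter profile}

Let $\Tcal_L^+$ be the set of nonzero, nonnegative trigonometric polynomials of degree at most $L$. A \emph{clock} is a random variable $Z$ with density proportional to \eqref{eq:family}, for some $\beta>0$ and some envelope $T\in\Tcal_L^+$. Thus $\vH_L$ is the infimum of $\SCV(Z)$ over all clocks. For $\beta,\theta>0$, put
\[
  \lambda_L(\beta,\theta)=\min_{T\in\Tcal_L^+}\frac{\E[(Z-\theta)^2]}{\theta^2},
  \qquad Q_L=\lambda_L^{-1/2}.
\]
By \cite[Section~3]{BP}, $\lambda_L$ is the smallest eigenvalue of a Hermitian definite Toeplitz pencil of size $L+1$, and in particular it is continuous. For a fixed clock, $\E[(Z-\theta)^2]/\theta^2$ is a quadratic function of $1/\theta$. Its minimum is $\SCV(Z)/(1+\SCV(Z))$, attained only at
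\[
  \theta(Z)=(1+\SCV(Z))\,\E[Z].
\]
This gives the characterization \cite[Theorem~3.2]{BP}, which we write as
\begin{equation}\label{eq:two-parameter}
  1+\frac1{\vH_L}=\sup_{\beta,\theta>0}Q_L(\beta,\theta)^2.
\end{equation}

\subsection{Removing the later periods}

Set
\begin{equation}\label{eq:coordinates}
  q=\e^{-2\pi\beta},\qquad m=\frac q{1-q},\qquad y=1+m-\frac\theta{2\pi},\qquad \xi=2\pi y.
\end{equation}
A shift by one period multiplies \eqref{eq:family} by $q$. Hence, as in \cite[Proposition~4.1]{BP},
\begin{equation}\label{eq:decomposition}
  Z\stackrel d=2\pi-X+2\pi K,
\end{equation}
where $K$ is geometric with mean $m$ and variance $m(1+m)$, and $X$ is independent of $K$ with density proportional to $\e^{\beta x}T(-x)$ on $[0,2\pi]$. Reflection preserves $\Tcal_L^+$, so from now on we write $T(x)$ for the reflected envelope. Since $Z-\theta$ has the law of $(\xi-X)+2\pi(K-m)$,
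\begin{equation}\label{eq:lambda-s}
  \theta^2\lambda_L(\beta,\theta)=s_L(\beta,\xi)^2+4\pi^2m(1+m),
  \qquad
  s_L(\beta,\xi)=\min_{T\in\Tcal_L^+}\E[(X-\xi)^2]^{1/2}.
\end{equation}

\section{Phase reduction}\label{sec:phase}

In this section we identify $2s_L(\beta,\xi)$ with the length of an interval on which a certain phase increases by $2\pi$. We then derive a differential equation for this phase and deduce a lower bound on $\vH_L$ at every order.

\subsection{Orthogonal polynomials on the circle}

Let $V$ be a smooth real function on $[0,2\pi]$, not necessarily periodic, and let $\mathrm d\mu=\e^{V(x)}\dd x/(2\pi)$. Let $\varphi_k$ be the orthonormal polynomials of $\mu$ in the variable $\zeta=\e^{\ii x}$, with positive leading coefficients. We regard them as functions of $x$, and primes denote derivatives in $x$. Put $\varphi_k^*=\zeta^k\overline{\varphi_k}$, let $r_k$ be the constant coefficient of the monic multiple of $\varphi_k$, and let $\rho_k=(1-|r_k|^2)^{1/2}$.

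We use the following classical facts \cite[Chapters~1--2]{Simon}. For $k\geq1$ we have $|r_k|<1$ and the Szeg\H{o} recursions
\begin{equation}\label{eq:recursion}
  \zeta\varphi_{k-1}=\rho_k\varphi_k-r_k\varphi_{k-1}^*,
  \qquad
  \varphi_k^*=\rho_k\varphi_{k-1}^*+\overline{r_k}\varphi_k.
\end{equation}
The Christoffel--Darboux formula is
\begin{equation}\label{eq:CD}
  \mathcal K(x,t):=\sum_{k<n}\varphi_k(x)\overline{\varphi_k(t)}
  =\frac{\varphi_n^*(x)\overline{\varphi_n^*(t)}-\varphi_n(x)\overline{\varphi_n(t)}}{1-\e^{\ii(x-t)}}.
\end{equation}
Let $\widetilde V$ be the conjugate function of $V$ and $D=\exp((V+\ii\widetilde V)/2)$. Szeg\H{o}'s theorem gives
\begin{equation}\label{eq:szego}
  \av{|D\varphi_k^*-1|^2}=2-2\prod_{j>k}\rho_j\leq2\sum_{j>k}|r_j|^2<\infty.
\end{equation}
The polynomial $\varphi_k^*$ has no zeros in $|\zeta|\leq1$. Taking the branch of its argument that vanishes at $\zeta=0$, define
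\[
  \psi_k(x)=kx-2\arg\varphi_k^*(x),\qquad \chi_k(x)=\psi_k(x)-\psi_k(0),\qquad G_k=|\varphi_k|^2\e^V.
\]
Then $\av{G_k}=1$, and $\e^{\ii\psi_k}=\varphi_k/\varphi_k^*$ is a Blaschke product of degree $k$. For $k\geq1$ the phase $\psi_k$ is therefore smooth, has a positive derivative, and increases by $2\pi k$ over a period. We omit the index when $k=n$.

Finally, we use Szeg\H{o} quadrature \cite{JNT}. For any real $a$, the points $a=x_1<\cdots<x_n<a+2\pi$ defined by
\begin{equation}\label{eq:nodes}
  \psi(x_j)=\psi(a)+2\pi(j-1)
\end{equation}
are the nodes of a quadrature rule for $\mu$ that has strictly positive weights and is exact for trigonometric polynomials of degree at most $n-1$.

\subsection{The scalar equation}

\begin{lemma}\label{lem:gap}
Let $a<a'<a+2\pi$ and $S(x)=\sin\frac{x-a}2\sin\frac{x-a'}2$. Then
\[
  \min_{T\in\Tcal_L^+}\frac{\int ST\dd\mu}{\int T\dd\mu}
  \qquad\text{and}\qquad
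  2\pi-\{\psi(a')-\psi(a)\}
\]
are both positive, both zero, or both negative. If they are zero, the minimizers are the positive multiples of $T_0(x)=\prod_{j=3}^n\sin^2((x-x_j)/2)$, with $x_j$ as in \eqref{eq:nodes}.
\end{lemma}

\begin{proof}
The product $ST$ has degree at most $n-1$, so the quadrature rule applies. The function $S$ vanishes at $x_1=a$, is negative on $(a,a')$, and is positive on $(a',a+2\pi)$. An element of $\Tcal_L^+$ has at most $L$ distinct zeros in a period. If $x_2>a'$, then $S>0$ at the $L+1$ nodes $x_2,\ldots,x_n$, and every integral is positive. If $x_2=a'$, every integral is nonnegative, and it is zero exactly when $T$ vanishes at $x_3,\ldots,x_n$. If $x_2<a'$, then $\int ST_0\dd\mu<0$.
\end{proof}

To turn the quadratic loss into the function $S$, we use
\[
  u(t)=\log\frac{t/2}{\sin(t/2)},\qquad |t|<2\pi.
\]

\begin{theorem}[Scalar characterization]\label{thm:phase}
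Let $\beta>0$ and $0<\sigma<\min(\xi,2\pi-\xi)$, and let $\psi$ be the phase of degree $n$ for
\begin{equation}\label{eq:V}
  V(x)=\beta x+u(x-\xi+\sigma)+u(x-\xi-\sigma).
\end{equation}
Then $s_L(\beta,\xi)-\sigma$ has the same sign as $2\pi-\{\psi(\xi+\sigma)-\psi(\xi-\sigma)\}$. In particular,
\[
  s_L(\beta,\xi)=\sigma\quad\Longleftrightarrow\quad\psi(\xi+\sigma)-\psi(\xi-\sigma)=2\pi .
\]
In that case the minimizing envelope is unique up to scale, and it is the product $T_0$ with $a=\xi-\sigma$.
\end{theorem}

\begin{proof}
For $a=\xi-\sigma$ and $a'=\xi+\sigma$ we have $\{(x-\xi)^2-\sigma^2\}\e^{\beta x}=4S(x)\e^{V(x)}$ on $[0,2\pi]$. Apply Lemma~\ref{lem:gap}.
\end{proof}

\subsection{Derivatives of the phase}

For general $V$, the jump of the weight enters through
\[
  B_k=\frac{\e^{V(2\pi)}-\e^{V(0)}}{2\pi}\,|\varphi_k(0)|^2,
\]
where $\varphi_k(0)$ is the value at $x=0$. Define the bounded kernel
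\[
  \mathcal M(x,t)=\cot\frac{x-t}2-\re\left\{\left(\cot\frac{x-t}2+\ii\right)\e^{\ii\chi(x)-\ii\chi(t)}\right\}.
\]

\begin{proposition}\label{prop:derivatives}
For $k\geq1$,
\begin{equation}\label{eq:string}
  r_k=\av{G_k\e^{\ii\psi_k}},\qquad
  B_k=\av{V'G_k},\qquad
  \ii kr_k=\av{V'G_k\e^{\ii\psi_k}}-B_k\e^{\ii\psi_k(0)}.
\end{equation}
For $0<x<2\pi$,
\begin{equation}\label{eq:riccati}
  \chi'(x)=n-B\mathcal M(x,0)+\av{\mathcal M(x,\cdot)\,(V'-V'(x))\,G}.
\end{equation}
If $V$ is replaced by $V+\tau U$, with $U$ smooth and real on $[0,2\pi]$, then for $0\leq x<2\pi$,
\begin{equation}\label{eq:variation}
  \partial_\tau\psi(x)\big|_{\tau=0}=\av{\mathcal M(x,\cdot)\,(U-U(x))\,G}.
\end{equation}
\end{proposition}

\begin{proof}
The second recursion in \eqref{eq:recursion} gives $\int\varphi_k\overline{\varphi_k^*}\dd\mu=r_k$, which is the first identity. For a trigonometric polynomial $f$, integration by parts gives
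\begin{equation}\label{eq:parts}
  \int f'\dd\mu=\frac{\e^{V(2\pi)}-\e^{V(0)}}{2\pi}f(0)-\int fV'\dd\mu.
\end{equation}
The polynomials $\varphi_k'-\ii k\varphi_k$ and $(\varphi_k^*)'-\ii k\varphi_k^*$ have degree less than $k$, so they are orthogonal to $\varphi_k$. Also, $\varphi_k'$ is a combination of $\zeta,\ldots,\zeta^k$, so it is orthogonal to $\varphi_k^*$. The left side of \eqref{eq:parts} is therefore $0$ for $f=|\varphi_k|^2$ and $-\ii kr_k$ for $f=\varphi_k\overline{\varphi_k^*}$. This proves \eqref{eq:string}.

By \eqref{eq:CD} and the identity $2/(1-\e^{\ii t})=1+\ii\cot(t/2)$,
\begin{equation}\label{eq:kernel}
  -2\im\frac{\mathcal K(x,t)\varphi(t)}{\varphi(x)}
  =2|\varphi(t)|^2\im\frac{1-\e^{\ii\chi(t)-\ii\chi(x)}}{1-\e^{\ii(x-t)}}
  =|\varphi(t)|^2\mathcal M(x,t).
\end{equation}
The polynomial $p=\varphi'-\ii n\varphi$ is reproduced by $\mathcal K$, and both $\mathcal K(x,t)\varphi(t)$ and $\varphi(t)\partial_t\mathcal K(x,t)$ have $\mu$-integral zero in $t$. Hence
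\[
  p(x)=\int\partial_t\{\mathcal K(x,t)\varphi(t)\}\dd\mu(t).
\]
Apply \eqref{eq:parts}, in which $V'(t)$ may now be replaced by $V'(t)-V'(x)$. Since $\chi'=n+2\im(p/\varphi)$, formula \eqref{eq:kernel} gives \eqref{eq:riccati}.

Let $\Phi$ be the monic multiple of $\varphi$. It depends smoothly on $\tau$, and $\partial_\tau\Phi$ has degree less than $n$. Differentiating the orthogonality relations gives
\[
  \partial_\tau\Phi(x)=-\int\mathcal K(x,t)\Phi(t)\{U(t)-U(x)\}\dd\mu(t).
\]
Now $\partial_\tau\psi=2\im(\partial_\tau\Phi/\Phi)$, and \eqref{eq:variation} follows from \eqref{eq:kernel}.
\end{proof}

\subsection{A lower bound at every order}

For $V(x)=\beta x$ we have $B=\beta$, and \eqref{eq:riccati} becomes the closed equation
\begin{equation}\label{eq:pure-riccati}
  \chi'=n-\beta\sin\chi-\beta(1-\cos\chi)\cot(x/2).
\end{equation}
This limits the concentration of $X$ for every value of the damping.

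\begin{lemma}\label{lem:width}
Let $X$ be as in \eqref{eq:decomposition}, let $0\leq a<a'<2\pi$, and suppose that $\E[(X-a)(X-a')]\leq0$. Then $\omega=2\pi/(a'-a)$ satisfies
\begin{equation}\label{eq:width}
  \omega^2\leq n^2-2n\beta\cot(a'/2)-\beta^2.
\end{equation}
Consequently $\omega\leq n/\sin(a'/2)$, and $\omega\leq n-\beta\cot(a'/2)$ if $a'\leq\pi$.
\end{lemma}

\begin{proof}
Put $\sigma=(a'-a)/2<\pi$. The sign of its derivative shows that $\cos t+t^2\sin\sigma/(2\sigma)$ is minimal on $[-2\pi,2\pi]$ at $t=\pm\sigma$. Thus, on $[0,2\pi]$,
\[
  2S(x)=\cos\sigma-\cos\left(x-\frac{a+a'}2\right)\leq\frac{\sin\sigma}{2\sigma}(x-a)(x-a').
\]
By Lemma~\ref{lem:gap}, the phase for $V(x)=\beta x$ increases by at least $2\pi$ on $[a,a']$. On this interval \eqref{eq:pure-riccati} gives $0<\chi'\leq g(\chi)$, where $g(t)=n-\beta\sin t-\beta(1-\cos t)\cot(a'/2)$. Hence $g$ is positive everywhere, and
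\[
  a'-a\geq\int_0^{2\pi}\frac{\mathrm dt}{g(t)}=\frac{2\pi}{\sqrt{n^2-2n\beta\cot(a'/2)-\beta^2}}.
\]
This is \eqref{eq:width}. Maximizing its right side over real $\beta$ gives the first consequence. The second follows from $\sqrt{1-2t}\leq1-t$ for $0\leq t\leq1/2$.
\end{proof}

\begin{theorem}[Finite-order lower bound]\label{thm:finite}
We have $\vH_L\geq(N+2)^{-2}$ for every $L\geq1$, and $\vH_L\geq N^{-2}$ for every $L\geq7$.
\end{theorem}

\begin{proof}
Fix a clock and write $\bar x=\E[X]$, $s=\Var(X)^{1/2}$ and $R=(2\pi-\bar x)/s$. By \eqref{eq:decomposition}, $\Var(Z)=s^2+4\pi^2m(1+m)$, while $\E[Z]^2\leq R^2s^2+8\pi^2m(1+m)$ and $\E[Z]\leq2\pi(1+m)$. Therefore
\begin{equation}\label{eq:two-bounds}
  \SCV(Z)^{-1/2}\leq\max(R,\sqrt2),\qquad
  \SCV(Z)\geq q+\frac{(1-q)^2s^2}{4\pi^2}.
\end{equation}
We bound $R$ in three cases.

\emph{Case 1: $\bar x\leq s$.} Fej\'er--Riesz factorization and the Cauchy--Schwarz inequality give $T\leq(L+1)\av T$. The law on $[0,2\pi]$ with density proportional to $T$ thus has mean at least $\pi/(L+1)$, and the increasing factor $\e^{\beta x}$ can only raise the mean. So $\bar x\geq\pi/(L+1)$ and $R\leq(2\pi-\bar x)/\bar x\leq N$.

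\emph{Case 2: $\bar x>s$ and $a':=\bar x+s>\pi$.} Here $R=1+(2\pi-a')/s$, which is at most one if $a'\geq2\pi$. Otherwise, Lemma~\ref{lem:width} with $a=\bar x-s$ gives $\pi/s\leq n/\sin(a'/2)\leq n\pi/(2\pi-a')$. In either case $R\leq n+1$.

\emph{Case 3: $\bar x>s$ and $a':=\bar x+s\leq\pi$.} The lemma gives $\pi/s\leq n-\beta\cot(a'/2)$. Since $R=1+(2\pi-a')/s<2\pi/s-1$,
\begin{equation}\label{eq:case3}
  R\leq2n+1-\frac{na'}\pi-\beta\cot\frac{a'}2,
  \qquad
  R<2n-1-2\beta\cot\frac{a'}2.
\end{equation}

In all cases $R\leq2n-1=N+2$, which proves the first claim. Now let $L\geq7$ and suppose that $\SCV(Z)<N^{-2}$. Then $R>N=2n-3$, so Case~3 holds, and the first bound in \eqref{eq:case3} gives $a'<4\pi/n$. Moreover $q<N^{-2}$ by \eqref{eq:two-bounds}. It follows that
\[
  \beta\cot\frac{a'}2>\frac{\log15}\pi\cot\frac{2\pi}9>1.
\]
The second bound in \eqref{eq:case3} then gives $R<N$, a contradiction.
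\end{proof}

\section{Large-order expansion}\label{sec:large}

This section solves the equation of Theorem~\ref{thm:phase} for large $L$ and then optimizes over $(\beta,\theta)$. The phase moves at a speed close to $n$, and we need this speed up to an error $o(1)$. The obstacle is that the coefficients of \eqref{eq:riccati} involve the unknown functions $G$ and $G\e^{\ii\psi}$. After localizing the parameters, we show that these functions may be replaced by $1$ and $0$ under the integral.

\subsection{Localization of the parameters}

Put $\varepsilon=\sqrt{(\log N)/N}$. For a fixed $C\geq3$, use the coordinates \eqref{eq:coordinates} to define the compact window
\[
  \Wcal_C=\left\{(\beta,\theta)\ \middle|\ C^{-1}\varepsilon\leq y\leq C\varepsilon,\quad N^{-C}\leq q\leq C\varepsilon N^{-2}\right\}.
\]

\begin{lemma}\label{lem:localization}
There is an absolute constant $C$ such that, for large $L$, every clock with $\SCV(Z)^{-1/2}\geq N(1-3\varepsilon)$ satisfies $(\beta,\theta(Z))\in\Wcal_C$.
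\end{lemma}

\begin{proof}
We use the notation and the cases of the preceding proof. By \eqref{eq:two-bounds}, $R\geq N(1-3\varepsilon)$ and $q=O(N^{-2})$. In particular $s=O(1/N)$ and $2\pi\beta\geq\log N$, and Case~2 is excluded. In Case~1, Lemma~\ref{lem:width} applies with $a=0$ and $a'=\bar x+s^2/\bar x=O(1/N)$. It gives $2\beta\cot(a'/2)\leq n$, hence $\beta=O(1)$, which is impossible.

So Case~3 holds, and \eqref{eq:case3} gives $na'/\pi+\beta\cot(a'/2)=O(N\varepsilon)$. Thus $a'=O(\varepsilon)$ and $\beta=O(N\varepsilon a')$. Together with $2\pi\beta\geq\log N$, this shows that $a'\asymp\varepsilon$ and $\beta\asymp\log N$. Since $s\geq\pi/n$, the second bound in \eqref{eq:two-bounds} gives $q=O(\varepsilon N^{-2})$. Finally, for $\theta=\theta(Z)$ we have $\xi=\bar x-\SCV(Z)\E[Z]=a'+O(1/N)$.
\end{proof}

From now on $C$ is fixed and $L$ is large. We write $f=\Ot(g)$ if $|f|\leq C'g\log^cN$, where $c$ is absolute and $C'$ depends only on $C$. In Sections~\ref{sec:averaging}--\ref{sec:profile}, all estimates are uniform over
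\begin{equation}\label{eq:admissible}
  (\beta,\theta)\in\Wcal_C,\qquad|\pi/\sigma-n|\leq\sqrt N\log N,
\end{equation}
and $V$ is given by \eqref{eq:V}. Put
\[
  a=\xi-\sigma,\qquad b=\av{V'},\qquad d(t)=2\pi-t+\xi,\qquad J=\log\frac1{qy^2}.
\]
Note that $\xi=\Ot(N^{-1/2})$, $1/\xi=\Ot(N^{1/2})$ and $\beta\asymp J\asymp\log N$. The function $u(t)+\log(2\pi-t)$ extends smoothly to $[-\pi,2\pi]$. Hence, on $[0,2\pi]$,
\begin{equation}\label{eq:V-bounds}
  V'>0,\qquad V'=\frac2d+\Ot(1),\qquad V^{(j)}=\Ot(d^{-j})\quad(1\leq j\leq5).
\end{equation}
Let $V_\circ(t)=\beta t+2u(t-\xi)$. Then $V-V_\circ$ is a second difference of $u$, so
\begin{equation}\label{eq:V-circ}
  (V-V_\circ)^{(j)}=O(\sigma^2d^{-j-2})\quad(0\leq j\leq2).
\end{equation}
In particular,
\begin{equation}\label{eq:b}
  2\pi b=2\pi\beta+2\log\frac{1-y}y+\Ot(N^{-1})=J-2y+\Ot(N^{-1}).
\end{equation}

\subsection{An averaging estimate}\label{sec:averaging}

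For a function $h$ on $[0,2\pi]$, let $\|h\|$ be the sum of $\sup|h|$ and the total variation of $h$. We state the next lemma for all the interpolating functions
\[
  V_\tau(x)=(1-\tau)bx+\tau V(x),\qquad0\leq\tau\leq1.
\]

\begin{lemma}\label{lem:averaging}
Let $G$ and $\psi$ correspond to $V_\tau$, and let $h\in C^2[0,2\pi]$. Uniformly in $\tau$ and $h$,
\begin{equation}\label{eq:avg1}
  |\av{h(G-1)}|+\bigl|\bigl\langle hG\e^{\pm\ii\psi}\bigr\rangle\bigr|=\Ot(N^{-1})\|h\|.
\end{equation}
If also $h(0)=h(2\pi)$, then
\begin{equation}\label{eq:avg2}
  \av{h(G-1)}=\Ot(N^{-2})\|h'\|.
\end{equation}
\end{lemma}

\begin{proof}
We first bound the coefficients $r_k$. Since $G_k=|D\varphi_k^*|^2\leq2+2|D\varphi_k^*-1|^2$, inequality \eqref{eq:szego} gives, for bounded $f$,
\begin{equation}\label{eq:crude}
  \av{|f|G_k}\leq2\av{|f|}+4\sup|f|\sum_{j>k}|r_j|^2.
\end{equation}
The function $V_\tau'$ is positive with mean $b$, so \eqref{eq:string} yields
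\[
  k|r_k|\leq2\av{V_\tau'G_k}\leq4b+8\sup V_\tau'\sum_{j>k}|r_j|^2.
\]
The tail sum tends to zero, so $k|r_k|\leq5b$ for all sufficiently large $k$. If this bound holds at all indices above $k$, the tail sum is at most $25b^2/k$. The bound then holds at $k$ too, provided $k\geq200b\sup V_\tau'$. This threshold is $\Ot(N^{1/2})$, so downward induction gives
\begin{equation}\label{eq:r-bound}
  |r_k|\leq\alpha:=\frac{10b}n\quad(k\geq n/2),\qquad\sum_{j>n}|r_j|^2=\Ot(N^{-1}).
\end{equation}

Next we bound the low Fourier coefficients
\[
  g_k(j)=\av{\zeta^jG_k},\qquad c_k(j)=\av{\zeta^jG_k\e^{\ii\psi_k}}.
\]
Let $M=\lfloor1/(2\alpha)\rfloor\leq n/20$. Iterating \eqref{eq:recursion} shows that the coefficient of $\varphi_l$ in $\zeta\varphi_k$ is zero for $l>k+1$, has modulus at most one for $l=k+1$, and has modulus at most $|r_{k+1}r_l|$ for $l\leq k$. For $j\geq1$, the number $g_k(j)$ is the coefficient of $\varphi_k$ in $\zeta^j\varphi_k$. It is thus a sum of products of these coefficients over the paths of $j$ steps from $k$ to $k$. A path rises by at most one per step, so it stays in $[k-j,k+j]$. The number of paths with exactly $p\geq1$ non-rising steps is at most $\binom jp\binom{j-1}{p-1}\leq j^{2p-1}$, because these steps share a total descent of $j-p$. Using also $g_k(-j)=\overline{g_k(j)}$, we obtain
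\begin{equation}\label{eq:g-bound}
  |g_k(j)|\leq\sum_{p\geq1}|j|^{2p-1}\alpha^{2p}\leq2|j|\alpha^2,
  \qquad|k-n|\leq M,\quad1\leq|j|\leq M.
\end{equation}
The recursions \eqref{eq:recursion} also give $\varphi_k\overline{\varphi_k^*}-\zeta\varphi_{k-1}\overline{\varphi_{k-1}^*}=r_k(|\varphi_k|^2+|\varphi_{k-1}|^2)$, that is,
\[
  c_k(j)-c_{k-1}(j+1)=r_k\{g_k(j)+g_{k-1}(j)\}.
\]
This relation connects $c_n(j)$ to $c_{n+j}(0)=r_{n+j}$ in $|j|$ steps. At most one step involves the values $g_k(0)=1$, and \eqref{eq:g-bound} applies to the others. Hence
\begin{equation}\label{eq:c-bound}
  |c_n(j)|\leq\alpha+2\alpha+4M^2\alpha^3\leq4\alpha,\qquad|j|\leq M.
\end{equation}

Finally we split $h$ into low and high frequencies. Extend $h$ periodically, and let $\mathcal Rf$ be the difference between a periodic function $f$ and its Fej\'er mean of degree $M$. The first absolute moment of the Fej\'er kernel is $\delta=O(M^{-1}\log M)=\Ot(N^{-1})$. Thus $\av{|\mathcal Rf|}$ is at most $\delta$ times the variation of $f$ around the circle, and $\sup|\mathcal Rf|\leq2\sup|f|$. If $f$ is Lipschitz on the circle, then also $\sup|\mathcal Rf|\leq\delta\sup|f'|$ and $(\mathcal Rf)'=\mathcal R(f')$.

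Take $\nu=1$ for \eqref{eq:avg1} and $\nu=2$ for \eqref{eq:avg2}, and scale $h$ so that $\|h^{(\nu-1)}\|\leq1$. The function $f=\mathcal R^\nu h$ satisfies $\av{|f|}=O(\delta^\nu)$ and $\sup|f|=O(\delta^{\nu-1})$. By \eqref{eq:crude} and \eqref{eq:r-bound}, $\av{|f|(G+1)}=\Ot(N^{-\nu})$. The remaining part $h-f$ is a trigonometric polynomial of degree at most $M$. Its Fourier coefficients are bounded by those of $h$, which are $O(|j|^{-\nu})$ for $j\neq0$. By \eqref{eq:g-bound},
\[
  \av{(h-f)(G-1)}=O\Bigl(\alpha^2\sum_{j=1}^Mj^{1-\nu}\Bigr)=\Ot(N^{-\nu}).
\]
For $\nu=1$, the bound \eqref{eq:c-bound} likewise gives $\av{(h-f)G\e^{\pm\ii\psi}}=O(\alpha\log M)=\Ot(N^{-1})$.
\end{proof}

\subsection{Speed and position of the phase}

We return to the weight $\e^V$. The first lemma evaluates the coefficients of \eqref{eq:riccati}. Its main point is that the jump term and the integral term combine into a test function that is continuous on the circle, so that the stronger estimate \eqref{eq:avg2} applies.

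\begin{lemma}\label{lem:speed}
On $[\xi/2,2\xi]$ we have $\chi'=A+\re(P\e^{\ii\chi})$, where $A$ is real and
\begin{gather}
  A^{(j)}=\Ot(N^{(j+1)/2})\quad(j=1,2),\qquad
  \left(P-\frac{2b}x\right)^{(j)}=\Ot(N^{j/2})\quad(j=0,1,2),\label{eq:AP}\\
  A(\xi)=n-1-\frac{2b}\xi+\frac2{\pi\xi}+\frac{1+\kappa+\log(4\pi/\xi)}{\pi^2}+\Ot(N^{-1/2}).\label{eq:A}
\end{gather}
\end{lemma}

\begin{proof}
Put $h_x(t)=\cot\frac{x-t}2\,\{V'(t)-V'(x)\}$. Equation \eqref{eq:riccati} has the stated form with
\begin{align*}
  A(x)&=n-B\cot\frac x2+\av{h_xG},\\
  P(x)&=B\left(\cot\frac x2+\ii\right)-\av{\{h_x+\ii(V'-V'(x))\}G\e^{-\ii\chi}}.
\end{align*}
The bounds \eqref{eq:V-bounds} imply
\begin{equation}\label{eq:h-bounds}
  \partial_x^j\partial_t^lh_x(t)=\Ot\bigl(d(t)^{-2-j-l}\bigr),\qquad j+l\leq3.
\end{equation}
Indeed, for $t\leq\pi$ the function $h_x(t)$ is the product of the smooth function $(t-x)\cot\frac{x-t}2$ and the average of $V''$ between $x$ and $t$. For $t\geq\pi$, the distance from $t-x$ to $2\pi\mathbb Z$ is comparable to $d(t)$, and the product rule applies.

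Thus $\|\partial_x^jh_x\|=\Ot(N^{1+j/2})$ and $\av{|\partial_x^jh_x|}=\Ot(N^{(j+1)/2})$ for $j\leq2$. Also $\|V'\|=\Ot(N^{1/2})$, so \eqref{eq:string} and \eqref{eq:avg1} give $B=b+\Ot(N^{-1/2})$. Differentiating $A$ and $P$ under the integral and applying \eqref{eq:avg1} proves \eqref{eq:AP}.

Since $B=\av{V'G}$, we may write
\[
  A(\xi)=n+\av{h^\circ G},\qquad h^\circ=h_\xi-\cot(\xi/2)V'.
\]
The function $h^\circ$ takes the value $-\cot(\xi/2)V'(\xi)$ at both $0$ and $2\pi$. Moreover $\|(h^\circ)'\|=\Ot(N^{3/2})$ by \eqref{eq:V-bounds} and \eqref{eq:h-bounds}. Hence \eqref{eq:avg2} gives
\[
  A(\xi)=n-b\cot(\xi/2)+\av{h_\xi}+\Ot(N^{-1/2}).
\]
By \eqref{eq:V-circ}, replacing $V$ by $V_\circ$ changes $\av{h_\xi}$ by $O(\sigma^2\xi^{-3})$. Therefore
\[
  \av{h_\xi}=-\frac1\pi\int_{-\xi}^{2\pi-\xi}u'(t)\cot\frac t2\dd t+\Ot(N^{-1/2}).
\]
We have $u'(t)=1/t-\frac12\cot(t/2)$ and $t^{-1}\cot(t/2)=2t^{-2}-4\sum_{k\geq1}(4\pi^2k^2-t^2)^{-1}$. The primitive of the integrand that vanishes at zero is thus
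\[
  -\frac2t+\cot\frac t2+\frac t2-\sum_{k\geq1}\frac1{\pi k}\log\frac{2\pi k+t}{2\pi k-t}.
\]
It is $O(\xi)$ at $t=-\xi$, and it equals $\pi-2/\xi-\{1+\kappa+\log(4\pi/\xi)\}/\pi+O(\xi)$ at $t=2\pi-\xi$. Since $\cot(\xi/2)=2/\xi+O(\xi)$, we obtain \eqref{eq:A}.
\end{proof}

At the precision we need, the length of one revolution also depends on the value of the phase at its start. We compute this value for the exponential weight and then deform that weight into $\e^V$. With the continuous branch of the argument of the gamma function, put
\begin{equation}\label{eq:Omega}
  \Omega=\pi Ny-\frac J\pi\log(\pi Ny)+2\arg\Gamma\!\left(1+\frac{\ii J}{2\pi}\right)+\frac\pi3.
\end{equation}

\begin{lemma}\label{lem:position}
Modulo $2\pi$, we have $\chi(a)+\pi\equiv\Omega+\Ot(N^{-1/2})$.
\end{lemma}

\begin{proof}
Consider first $V_0(x)=bx$. Here \eqref{eq:string} gives $(b-\ii k)r_k=b\e^{\ii\psi_k(0)}$. Put
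\[
  w_k(x)=\overline{r_k}\e^{\ii\psi_k(x)}=\frac{b}{b+\ii k}\e^{\ii\chi_k(x)}.
\]
By \eqref{eq:recursion}, $\rho_k\varphi_{k-1}^*=(1-w_k)\varphi_k^*$, so that, with the principal argument,
\begin{equation}\label{eq:phase-step}
  \psi_k(x)-\psi_{k-1}(x)=x+2\arg(1-w_k(x)).
\end{equation}
At $x=0$, this and Stirling's formula give
\[
  \psi_n(0)=2\sum_{k=1}^n\arctan\frac bk=2b\log n-2\arg\Gamma(1+\ii b)+\Ot(N^{-1}).
\]
For $k>n$, equation \eqref{eq:phase-step} also gives $\chi_k-\chi_{k-1}=x+O(b/k)$, and hence $w_k=\e^{\ii x}w_{k-1}+O(b^2/k^2)$. Summing this relation shows that $(1-\e^{\ii x})\sum_{l<k\leq l'}w_k=O(b^2/l)$ for $n\leq l<l'$. Now $\arg(1-w_k)=-\im w_k+O(b^2/k^2)$. Thus $\psi_l(x)-lx$ converges locally uniformly on $(0,2\pi)$, with error $O(b^2/(l\sin(x/2)))$.

By \eqref{eq:szego}, a subsequence of $D\varphi_l^*$ tends to one almost everywhere. The limit of $\psi_l(x)-lx$ is therefore congruent modulo $2\pi$ to $\widetilde V_0(x)=-2b\log(2\sin(x/2))$, first almost everywhere and then everywhere by continuity. Take $l=n$ and $x=a$, and use $n\sigma=\pi+\Ot(N^{-1/2})$. For $\tau=0$ we obtain
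\begin{equation}\label{eq:pure-phase}
  \chi(a)+\pi\equiv n\xi-2b\log(n\xi)+2\arg\Gamma(1+\ii b)+\Ot(N^{-1/2}).
\end{equation}
By \eqref{eq:b} and $n\xi=\pi(N+3)y$, the right side is $\Omega-\pi/3+\Ot(N^{-1/2})$.

It remains to show that $\chi(a)$ increases by $\pi/3+\Ot(N^{-1/2})$ as $\tau$ goes from $0$ to $1$. Let $U(t)=V(t)-bt$, so that $U(0)=U(2\pi)$. For $x\in\{0,a\}$ put $f_x(t)=\cot\frac{x-t}2\,\{U(t)-U(x)\}$. Then $\|U-U(x)\|=\Ot(1)$, and we claim that $\|f_x\|=\Ot(N^{1/2})$. On $[0,\pi]$, both $f_x$ and $f_x'$ are $\Ot(1)$. On $[\pi,2\pi]$ we have $f_a=\Ot(d^{-1})$ and $f_a'=\Ot(d^{-2})$. On the same interval, $f_0(t)$ is a fixed smooth function times $\int_0^1U'(2\pi-w(2\pi-t))\dd w$, whose supremum and variation are at most $\|U'\|=\Ot(N^{1/2})$. This proves the claim.

Now \eqref{eq:variation} and \eqref{eq:avg1} give $\partial_\tau\chi(a)=\av{f_a-f_0}+\Ot(N^{-1/2})$, uniformly in $\tau$. Integration by parts and a reflection yield
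\[
  \av{f_a-f_0}=\frac1\pi\int_0^{2\pi}\log\left|\frac{\sin((t+a)/2)}{\sin(t/2)}\right|U'(2\pi-t)\dd t.
\]
The logarithm has $L^1$ norm $O(a\log(1/a))$, and it equals $\log(1+a/t)+O(a)$ on $(0,\pi)$. Also $U'(2\pi-t)=2/(t+a)+\Ot(1)$ by \eqref{eq:V-bounds}. Up to an error $\Ot(N^{-1/2})$, the last display therefore equals
\[
  \frac2\pi\int_0^\infty\frac{\log(1+a/t)}{t+a}\dd t=\frac2\pi\int_0^1\frac{-\log w}{1-w}\dd w=\frac\pi3.\qedhere
\]
\end{proof}

\subsection{The profile}\label{sec:profile}

We can now evaluate the generalized eigenvalue throughout the window.

\begin{theorem}[Uniform formula for the profile]\label{thm:profile}
Fix $C\geq3$. With $J=\log(1/(qy^2))$ and $\Omega$ as in \eqref{eq:Omega}, put
\[
  W=N+1-\frac{J-2}{\pi^2y}+\frac2{\pi^2}\left(2+\kappa+\log\frac2y\right)-\frac{J^2-2\pi J\sin\Omega}{2\pi^4Ny^2}.
\]
As $L\to\infty$, uniformly for $(\beta,\theta)\in\Wcal_C$,
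\begin{equation}\label{eq:profile}
  \frac{2\pi}{s_L(\beta,\xi)}=W+\Ot(N^{-1/2}),
  \qquad
  \lambda_L(\beta,\theta)^{-1/2}=\frac{(1-y)W}{\sqrt{1+qW^2}}+\Ot(N^{-1/2}).
\end{equation}
\end{theorem}

\begin{proof}
Let $\sigma$ satisfy \eqref{eq:admissible}, and define $\ell>0$ by $\chi(a+\ell)=\chi(a)+2\pi$. Parametrize $[a,a+\ell]$ by $t=\chi(x)-\gamma\in[-\pi,\pi]$, where $\gamma=\chi(a)+\pi$. Lemma~\ref{lem:speed} gives $\chi'=n+\Ot(N^{1/2})$ on $[\xi/2,2\xi]$. This interval therefore contains $[a,a+\ell]$, and $x-\xi=t/n+\Ot(N^{-3/2})$. Taylor's formula and \eqref{eq:AP} now give $\chi'=A(\xi)+\Delta(t)$, where
\[
  \Delta(t)=\re\{P(\xi)\e^{\ii(\gamma+t)}\}+\frac tn\left\{A'(\xi)-\frac{2b}{\xi^2}\cos(\gamma+t)\right\}+\Ot(N^{-1/2}).
\]
The first term is $\Ot(N^{1/2})$ and the second is $\Ot(1)$. Writing $[\,\cdot\,]$ for the average over $t\in[-\pi,\pi]$, we find
\[
  [\Delta]=\frac{2b}{n\xi^2}\sin\gamma+\Ot(N^{-1/2}),\qquad
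  [\Delta^2]=\frac{2b^2}{\xi^2}+\Ot(N^{1/2}).
\]
Since $\ell/(2\pi)=[1/\chi']$, expansion to second order in $\Delta/A(\xi)=\Ot(N^{-1/2})$ yields
\[
  \frac{2\pi}\ell=A(\xi)+[\Delta]-\frac{[\Delta^2]}{A(\xi)}+\Ot(N^{-1/2})
  =A(\xi)-\frac{2b(b-\sin\gamma)}{n\xi^2}+\Ot(N^{-1/2}).
\]
Insert \eqref{eq:A}, \eqref{eq:b} and Lemma~\ref{lem:position}. The result is $|4\pi/\ell-W|<\delta_N$, for some $\delta_N=\Ot(N^{-1/2})$ that does not depend on $\sigma$.

Define $\sigma_\pm$ by $2\pi/\sigma_\pm=W\pm\delta_N$. Both values satisfy \eqref{eq:admissible}, because $W=N+O(\sqrt{N\log N})$. For $\sigma=\sigma_+$ we have $2\sigma<\ell$, and for $\sigma=\sigma_-$ we have $2\sigma>\ell$. Theorem~\ref{thm:phase} gives $\sigma_+<s_L<\sigma_-$, which is the first formula. By \eqref{eq:lambda-s},
\[
  Q_L=\frac{1+m-y}{\sqrt{(s_L/2\pi)^2+m(1+m)}},
\]
and the second formula follows because $m=q+O(q^2)$ and $q=\Ot(N^{-5/2})$.
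\end{proof}

For the optimization we sort the terms by size. Put
\[
  F_1=\frac{J-2}{\pi^2y},\qquad F_2=\frac{qN^3}2,\qquad F=Ny+F_1+F_2.
\]
These quantities are $\Ot(N^{1/2})$ on $\Wcal_C$. Since $W(1+qW^2)^{-1/2}=W-\frac12qW^3+\frac38q^2W^5+\Ot(N^{-1/2})$, formula \eqref{eq:profile} becomes
\begin{equation}\label{eq:sorted}
  Q_L=N-F+H+\frac{J\sin\Omega}{\pi^3Ny^2}+\Ot(N^{-1/2}),
\end{equation}
where
\[
  H=1+\frac2{\pi^2}\left(2+\kappa+\log\frac2y\right)-\frac{J^2}{2\pi^4Ny^2}+y(F_1+F_2)+\frac{3F_2(2F_1+F_2)}{2N}=\Ot(1).
\]

\subsection{The optimum}

With $\Lambda$ from \eqref{eq:Lambda}, define
\[
  y_*=\frac1\pi\sqrt{\frac\Lambda N},\qquad
  \beta_*=\frac1{2\pi}\log\frac{\pi N^{5/2}\sqrt\Lambda}2,\qquad
  \theta_*=2\pi(1-y_*)=2\pi-2\sqrt{\frac\Lambda N}.
\]

\begin{theorem}[The harmonic optimum]\label{thm:main}
As $L\to\infty$, with $N=2L+1$ and $\Acal_N$ given by \eqref{eq:AN},
\[
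  (\vH_L)^{-1/2}=\Acal_N+\Ot(N^{-1/2}).
\]
For large $L$ the infimum is attained, and every global minimizer of $\lambda_L$ satisfies
\begin{equation}\label{eq:location}
  \beta=\beta_*+\Ot(N^{-1/2}),\qquad\theta=\theta_*+\Ot(N^{-1}).
\end{equation}
Moreover, let $\widehat\theta$ be the largest $\theta\leq\theta_*$ such that $\sin\Omega=1$ at $(\beta_*,\theta)$. Then the clock attaining $\lambda_L(\beta_*,\widehat\theta)$ has SCV equal to $\vH_L\{1+\Ot(N^{-3/2})\}$. All implied constants are absolute.
\end{theorem}

\begin{proof}
Introduce coordinates $(\eta,p)$ by
\begin{equation}\label{eq:eta-p}
  y=y_*\e^\eta,\qquad q=\frac{2\e^p}{\pi^2yN^3}.
\end{equation}
Then $2\pi(\beta-\beta_*)=\eta-p$ and $F_2=\e^p/(\pi^2y)$, and \eqref{eq:Lambda} gives $J=\Lambda-\eta-p$. A star will denote the value at $\eta=p=0$. Direct substitution gives $F_*=(2\Lambda-1)/(\pi^2y_*)$ and
\begin{equation}\label{eq:F}
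  \pi^2y_*(F-F_*)=2\Lambda(\cosh\eta-1)+\{1-\e^{-\eta}(1+\eta)\}+\e^{-\eta}(\e^p-1-p).
\end{equation}
Each of the three terms on the right is nonnegative.

Let $H^+=H+J/(\pi^3Ny^2)$. This function is $\Ot(1)$ on the window, and its gradient in $(\eta,p)$ is $\Ot(1)$ for $|\eta|,|p|\leq1$. Since $\pi^2Ny_*^2=\Lambda$,
\[
  H^+_*=1+\frac1\pi+\frac1{\pi^2}\left\{4+2\kappa+\log\frac{4\pi^2N}\Lambda-\frac\Lambda2+(\Lambda-1)+\frac{3(2\Lambda-3)}{2\Lambda}\right\}.
\]
Comparison with \eqref{eq:AN} shows that $N-F_*+H^+_*=\Acal_N$.

We first evaluate the explicit pair. For fixed $\beta$ we have $\partial_y\Omega=\pi N+\Ot(N^{1/2})$ on the window, so $\widehat\theta=\theta_*+O(1/N)$. As $\Lambda\sim\frac72\log N$, the pair $(\beta_*,\widehat\theta)$ lies in $\Wcal_3$, and it has $\eta=p=\Ot(N^{-1/2})$. Hence \eqref{eq:sorted} and \eqref{eq:F} give
\begin{equation}\label{eq:attained}
  Q_L(\beta_*,\widehat\theta)=\Acal_N+\Ot(N^{-1/2}).
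\end{equation}

Since $F_*\sim\pi^{-1}\sqrt{14}\,N\varepsilon$, it follows from \eqref{eq:two-parameter} that $(\vH_L)^{-1/2}\geq N(1-2\varepsilon)$. Thus Lemma~\ref{lem:localization} applies to all clocks whose SCV is close enough to $\vH_L$. The supremum of $Q_L$ is therefore its maximum over the compact set $\Wcal_C$. At any global maximizer $(\beta,\theta)$, a clock attaining $\lambda_L(\beta,\theta)$ must have $\SCV(Z)=\vH_L$ and $\theta(Z)=\theta$. So $\vH_L$ is attained, and every global maximizer lies in $\Wcal_C$.

At such a point, \eqref{eq:sorted} and \eqref{eq:attained} imply
\begin{equation}\label{eq:compare}
  F-F_*\leq H^+-H^+_*+\Ot(N^{-1/2}).
\end{equation}
The right side is $\Ot(1)$, so \eqref{eq:F} forces $\varrho:=|\eta|+|p|\to0$. The gradient bound then improves \eqref{eq:compare} to $\varrho^2\leq\Ot(N^{-1/2})\varrho+\Ot(N^{-1})$. Hence $\varrho=\Ot(N^{-1/2})$, which gives \eqref{eq:location}. It also gives
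\[
  \max Q_L\leq N-F_*+H^++\Ot(N^{-1/2})=\Acal_N+\Ot(N^{-1/2}).
\]
Together with \eqref{eq:attained} and \eqref{eq:two-parameter}, this proves the expansion. The clock attaining $\lambda_L(\beta_*,\widehat\theta)$ satisfies $1+1/\SCV(Z)\geq Q_L(\beta_*,\widehat\theta)^2$, so the last claim follows from \eqref{eq:attained}.
\end{proof}

The oscillating term in \eqref{eq:sorted} has bounded amplitude near the optimum, but its period in $y$ is only about $2/N$. Its slope can therefore exceed that of $F$ over many periods.

\begin{corollary}\label{cor:local}
For all sufficiently large $L$, the function $\lambda_L(\beta,\theta)$ has at least $\sqrt{N\log N}/20$ local minima that are not global minima.
\end{corollary}

\begin{proof}
Use the coordinates $(y,p)$ from \eqref{eq:eta-p}, with $0.9y_*\leq y\leq1.1y_*$ and $|p|\leq N^{-1/8}$. In this region $\partial_y\Omega=\pi N+\Ot(N^{1/2})$, $\partial_p\Omega=\Ot(1)$, and
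\[
  F(y,p)=F(y,0)+\frac{\e^p-1-p}{\pi^2y},\qquad
  \partial_yF(y,0)=N-\frac{J}{\pi^2y^2}=N\left(1-\frac{y_*^2}{y^2}+o(1)\right).
\]
Let $y_-<y_+$ be consecutive solutions of $\sin\Omega(y,0)=-1$, and let $y_0$ be the solution of $\sin\Omega(y,0)=1$ between them. Then $|y_\pm-y_0|=(1+o(1))/N$. Consider the rectangle $y_-\leq y\leq y_+$, $|p|\leq N^{-1/8}$, on which $H$ varies by $o(1)$.

On the sides $|p|=N^{-1/8}$, formula \eqref{eq:sorted} shows that $Q_L(y_0,0)-Q_L(y,p)\to\infty$. On the sides $y=y_\pm$ we have $\sin\Omega=-1+o(1)$. With $g=y_*^2/y_0^2\in[0.8,1.25]$, this gives
\[
  Q_L(y_0,0)-Q_L(y_\pm,p)\geq\frac{2g}\pi-|1-g|+o(1)>0.
\]
So $Q_L$ has a local maximum in the interior of the rectangle. There are $(0.1+o(1))Ny_*$ such rectangles, with disjoint interiors, and $Ny_*\sim\pi^{-1}\sqrt{7/2}\sqrt{N\log N}$. By \eqref{eq:location}, only $\Ot(1)$ of them contain a global maximizer. The claim follows because $0.1\pi^{-1}\sqrt{7/2}>1/20$.
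\end{proof}

\section{Numerical comparison}\label{sec:numerics}

This section evaluates \eqref{eq:AN} at the six degrees considered in \cite[Table~1]{BP}. We have not made the error constant in Theorem~\ref{thm:main} explicit, so the column $\Acal_N^{-2}$ of Table~\ref{tab:comparison} is an asymptotic approximation. The column $N^{-2}$ is a rigorous lower bound, by Theorem~\ref{thm:finite}.

\begin{table}[H]
\centering
\caption{The lower bound $N^{-2}$, the approximation $\Acal_N^{-2}$, and the numerical values of $\vH_L$ reported in \cite{BP}.}
\label{tab:comparison}
\begin{tabular}{rrrrr}
\toprule
$L$ & $N$ & $N^{-2}$ & $\Acal_N^{-2}$ & reported in \cite{BP}\\
\midrule
400  & 801  & $1.559\times10^{-6}$ & $1.941\times10^{-6}$ & $1.9403\times10^{-6}$\\
800  & 1601 & $3.901\times10^{-7}$ & $4.592\times10^{-7}$ & $4.5915\times10^{-7}$\\
1200 & 2401 & $1.735\times10^{-7}$ & $1.989\times10^{-7}$ & $1.1003\times10^{-7}$\\
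1500 & 3001 & $1.110\times10^{-7}$ & $1.257\times10^{-7}$ & $8.1685\times10^{-8}$\\
2000 & 4001 & $6.247\times10^{-8}$ & $6.968\times10^{-8}$ & $3.2833\times10^{-8}$\\
2500 & 5001 & $3.998\times10^{-8}$ & $4.414\times10^{-8}$ & $1.7038\times10^{-8}$\\
\bottomrule
\end{tabular}
\end{table}

At $L=400$ and $L=800$, the formula and the reported values differ by about $0.05\%$ and $0.02\%$. The other four reported values are smaller than $N^{-2}$, so no harmonic clock of the stated degree attains them. Battagliola and Peralta caution that cancellation may push their computed eigenvalues downward, and this is a plausible cause. At all six degrees, $\Acal_N^{-2}$ is about $46\%$ below the three-parameter heuristic values of \cite{AT}, as quoted in \cite{BP}.

\section{Discussion}\label{sec:discussion}

The three summands of $F$ explain why the best harmonic clock falls short of the ratio $N$. Placing the peak before the end of the period shortens the mean and costs $Ny$. Suppressing the mass that would wrap around to the start of the period costs $F_1$, and the later periods cost $F_2$. The balance puts the peak at distance about $\sqrt{14(\log N)/N}$ from $2\pi$, with $2\pi\beta\sim\frac52\log N$. In comparison, the construction of \cite{BP} keeps the peak at a fixed distance and takes $2\pi\beta=3\log L$.

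At large order, Corollary~\ref{cor:local} shows that a local search over $(\beta,\theta)$ can stop at many suboptimal points. Theorem~\ref{thm:main} offers an alternative: one eigenvector computation at the explicit pair $(\beta_*,\widehat\theta)$. Since $s_L$ is much smaller than $\xi$ in the window, Theorem~\ref{thm:phase} also shows that, for large $L$, every optimal envelope is a product of $L$ squared cosines with distinct offsets.

All our results concern the harmonic family, and we make no claim about ME distributions with other pole configurations. Within the family, \eqref{eq:location} confines the optimal target time to a number of oscillations bounded by a power of $\log N$. Our error term is too large to decide which of them contains the global minimum, or whether the minimizing pair is unique.

\end{document}
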